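# Deadlock-Free and Nonblocking Simulation-Equivalence Control of Fuzzy Discrete Event Systems: The Decidability Boundary under Full Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Qiu characterized the specifications that a max-min fuzzy discrete event system can meet up to fuzzy simulation equivalence. This equivalence does not see deadlocks, so the controlled system may block even when the plant and the specification do not. We determine when blocking can be excluded algorithmically. Our supervisors are finite and possibly nondeterministic, observe every event, and run in parallel with the plant. Each commands a fixed set of actuators. The existence of a deadlock-free solution is decidable if and only if the maximal actuator sets are pairwise disjoint. When supervisors may mark states, the existence of a nonblocking solution is decidable if and only if one actuator set contains all the others. In particular, both problems are undecidable for two supervisors, even on crisp instances. We also classify twelve standard equivalences coarser than bisimulation: decentralized control is decidable for six, and undecidable, already with two supervisors, for the other six.

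## I. Introduction

Discrete event systems (DESs) change state when events occur. In the theory of Ramadge and Wonham [1], a supervisor disables events so that the controlled system meets a specification and is nonblocking, that is, can always complete a task. Lin and Ying [2] introduced fuzzy DESs (FDESs) to model vague states and transitions. Qiu [3] and Cao and Ying [4] developed their control for language equivalence.

Nondeterministic systems call for finer equivalences, such as failures, refusal traces, ready traces and simulation [5]. Zhou and Kumar [6] solved the control problem for simulation equivalence. Deng and Qiu [7] solved it for FDESs by constructing a least supervisor, and asked for a decentralized theory. Least supervisors also work in the decentralized case when all events are observed (Proposition 1). They do not provide liveness, however: a nonblocking specification may be achievable only by supervisors that deadlock the plant (Example 1).

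For one supervisor and a one-sided simulation requirement, liveness has been studied in [8], [9]. Sun, Lin and Chen [10] treat decentralized bisimulation control with deterministic supervisors. The undecidability results of [11]–[13] rely on supervisors that observe different events. Indeed, for deterministic automata, fully observing supervisors are together as strong as a single one, because each can run the centralized solution.

The closest earlier work is by Arnold and Walukiewicz [14]. For μ-calculus specifications, they show that one nondeterministic controller can be synthesized and that decentralized versions are undecidable. Their positive result covers our crisp one-supervisor cases. From them we take the idea that a controller's own choices act as hidden information, and from Pnueli and Rosner [15] the idea of checking two uninformed processes against each other. Our specifications are much more rigid than formulas. Every behavior that a specification allows must also be realized, and without liveness the problem is easy.

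The main contributions are as follows. All concern max-min FDESs and finite supervisors that observe every event.

1. We characterize the architectures for which deadlock-free simulation-equivalence control is decidable: the maximal actuator sets must be pairwise disjoint (Theorem 1).
2. We do the same for nonblocking control, with supervisors that may mark as in [7]: there must be only one maximal actuator set (Theorem 1).
3. Without a separate liveness requirement, we prove decidability for trace, completed-trace, failures, readiness and possible-futures equivalence, defined on FDESs cut by cut (Theorem 2). For two supervisors with incomparable actuator sets, we prove undecidability for every equivalence between failure traces and 2-nested simulation. If the two sets also intersect, completed simulation is undecidable too (Theorem 3).

Section II formulates the problems, and Section III develops the tools. Sections IV and V prove the theorems, and Section VI concludes.

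## II. Fuzzy Discrete Event Systems and Decentralized Supervisors

We use the model of [7]. A maximum over the empty set is 0.

**Definition 1.** An FDES $A$ has a finite state set $X$, a finite event set $\Sigma$, a matrix $\sigma^A:X\times X\to[0,1]$ for each event, and initial and marking vectors $x_0,x_m:X\to[0,1]$. The symbol $\odot$ denotes the max-min product, and $x_0\odot w$ is the fuzzy state after the string $w$. The parallel composition $A\|B$ of FDESs over $\Sigma$ has the product state set. Each of its degrees is the minimum of the two corresponding degrees.

An FDES is *crisp* if all its degrees are 0 or 1. A state of a crisp automaton *enables* the events of its outgoing transitions, which form its *ready set*, and *refuses* the others. It is *dead* if its ready set is empty.

For $0<\lambda\le1$, the *cut* $A^\lambda$ is the crisp automaton formed by the transitions, initial states and marked states of degree at least $\lambda$. We have $(A\|B)^\lambda=A^\lambda\|B^\lambda$. A string $w$ leads to $x$ in $A^\lambda$ if and only if $(x_0\odot w)(x)\ge\lambda$.

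**Definition 2** ([7]). Let $B$ have state set $Y$ and vectors $y_0,y_m$. A *fuzzy simulation* from $A$ to $B$ is a matrix $\varphi:X\times Y\to[0,1]$ with
$$x_0\le y_0\odot\varphi^T,\qquad x_m\odot\varphi\le y_m,\qquad \varphi^T\odot\sigma^A\le\sigma^B\odot\varphi^T\quad(\sigma\in\Sigma).\tag{1}$$
We write $A\subseteq B$ if one exists, and $A\sim B$ if $A\subseteq B\subseteq A$.

The relation $\subseteq$ is decidable [7, Lemma 1]. On crisp automata it is ordinary simulation. Cutting $\varphi$ shows that $A\subseteq B$ implies $A^\lambda\subseteq B^\lambda$.

**Definition 3.** An FDES is *deadlock-free* if no cut has a reachable dead state. It is *nonblocking* if, in every cut, every reachable state can reach a marked state.

**Definition 4.** An *architecture* is a tuple $(C_1,\dots,C_k)$, $k\ge1$, of finite sets of *actuators*. An *instance* consists of:

- a plant $G$, with states $X$ and initial vector $x_0$;
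- a specification $R$, with states $Q$ and initial vector $q_0$;
- uncontrollability degrees $\Sigma_{uc}:\Sigma\to[0,1]$;
- an assignment of at most one actuator to each event.

All degrees are rational, and the instance is *crisp* if they are 0 or 1. Supervisor $i$ *controls* $\sigma$ if the actuator of $\sigma$ lies in $C_i$. Put $\Sigma^i_{uc}(\sigma)=\Sigma_{uc}(\sigma)$ in that case, and $\Sigma^i_{uc}(\sigma)=1$ otherwise. An FDES $S_i$ is *admissible* if, for each $\sigma$, every row of $\sigma^{S_i}$ has an entry at least $\Sigma^i_{uc}(\sigma)$. A *solution* is a tuple of admissible supervisors whose *closed loop* satisfies
$$G\|S_1\|\cdots\|S_k\sim R.$$

Admissibility is the compatibility condition of [7]. The *deadlock-free problem* and the *nonblocking problem* ask whether an instance has a solution whose closed loop has the respective property.

**Example 1.** Let one supervisor be able to disable $a$ and $b$, but not $\tau$. In $G$, the initial state has two $\tau$-successors, with ready sets $\{a,b\}$ and $\{a\}$. In $R$, the two successors have ready sets $\{a\}$ and $\{b\}$. Both $a$ and $b$ lead to a marked state with a $\tau$-loop. Both automata are deadlock-free and nonblocking, and the least supervisor of [7] is a solution.

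Every solution has a state after $\tau$ that enables $b$. This state must refuse $a$, since $R$ never enables both events. Together with the second branch of $G$, it gives an unmarked dead state.

Let $D$ consist of 0, 1 and the degrees in the instance.

**Lemma 1.** *In both problems we may assume that the sets $C_i$ are pairwise incomparable, and that all supervisors and fuzzy simulations are $D$-valued.*

*Proof.* If $C_i\subseteq C_j$ with $i\ne j$, then $S_i\|S_j$ is admissible for $j$. The one-state automaton with all degrees 1 is always admissible and is neutral for $\|$. Hence supervisor $i$ can be removed.

Rounding degrees down to $D$ commutes with max and min and fixes the instance. It therefore preserves admissibility and (1). The $\lambda$-cut of a rounded automaton is the old cut at the least element of $D$ that is at least $\lambda$. So properties required of all cuts are preserved. ∎

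Consequently, a computable bound on the size of some solution gives a decision procedure: test all $D$-valued supervisors up to that size.

## III. Properties of Fuzzy Simulation and Supervisors

### A. Patterns and Least Supervisors

A *pattern* is a finite rooted tree with edges labeled by events. Each node $v$ has a level $\lambda_v\in(0,1]$, at most that of its parent, and a mark $\mu_v\in[0,\lambda_v]$. The pattern *fits at* a state $x$ of $A$ if there is a map $f$ from nodes to states such that:

- the root is sent to $x$;
- $\sigma^A(f(u),f(v))\ge\lambda_v$ for each $\sigma$-edge $(u,v)$;
- $x_m(f(v))\ge\mu_v$ for each node $v$.

We say that $A$ *contains* the pattern if it fits at a state whose initial degree is at least the root level. A parallel composition contains a pattern if and only if all its factors do. The next lemma is a fuzzy form of the Hennessy–Milner argument [16].

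**Lemma 2.** *$A\subseteq B$ if and only if $B$ contains every pattern that $A$ contains.*

*Proof.* Let $\varphi$ satisfy (1), and let $f$ embed a pattern in $A$. The first and third conditions let us choose $f'$ from the root downward, respecting the initial and edge degrees, with $\varphi(f(v),f'(v))\ge\lambda_v$. The second condition gives the marks.

Conversely, let $\varphi(x,y)$ be the largest $\lambda$, among 0 and the degrees of $A$, such that every pattern of root level at most $\lambda$ fitting at $x$ fits at $y$. One-node patterns give the second condition.

For the third, let $\lambda=\min\{\varphi(x,y),\sigma^A(x,x')\}>0$. Suppose that every $y'$ with $\sigma^B(y,y')\ge\lambda$ has $\varphi(x',y')<\lambda$, and choose a witnessing pattern for each. Merge their roots into one node of level $\lambda$, keeping the largest mark. Attach this node by a $\sigma$-edge below a new root of level $\lambda$ and mark 0. The result fits at $x$ but not at $y$, a contradiction. The same merging, with $\lambda=x_0(x)$ and no new root, proves the first condition. ∎

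Put $\Sigma^0_{uc}\equiv1$. For $0\le i\le k$, obtain $R_i^+$ from $R$ by adding a *dump* state with initial and marking degree 0. Give every state, including the dump, a $\sigma$-transition to the dump of degree $\Sigma^i_{uc}(\sigma)$. This is a variant of [7, Algorithm 1], and the next proposition directly extends [7, Theorem 1].

**Proposition 1.** *If $S_i$ is admissible and $R\subseteq S_i$, then $R_i^+\subseteq S_i$. Hence a solution exists if and only if $R\subseteq G$ and $G\|R_1^+\|\cdots\|R_k^+\subseteq R$.*

*Proof.* Take a pattern embedded in $R_i^+$. The nodes not sent to the dump form a pattern contained in $R$, hence in $S_i$. Every other node has mark 0 and level at most $\Sigma^i_{uc}(\sigma)$, where $\sigma$ labels its incoming edge. Admissibility extends the embedding in $S_i$ to these nodes. The second claim follows from Lemma 2, since $R_i^+$ is admissible and $R\subseteq R_i^+$. ∎

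For disjoint actuator sets, the upper bound on the closed loop splits into one condition per supervisor. Let $G_i$ be the composition of $G$ with all $R_j^+$, $1\le j\le k$, $j\ne i$.

**Lemma 3.** *Suppose that no event is controlled by two supervisors. If $G_i\|S_i\subseteq R$ for every $i$, then $G\|R_0^+\|S_1\|\cdots\|S_k\subseteq R$.*

*Proof.* Let the pattern $t$ be contained in all factors. We show by induction on its size that $R$ contains $t$.

If every leaf other than the root has a positive mark, then the embedding in $R_0^+$ avoids the dump, and we are done. Otherwise delete such a leaf of mark 0, entered by $\sigma$. By induction, $R$ contains the rest. Choose $i$ such that no $j\ne i$ controls $\sigma$. Sending the deleted leaf to the dump shows that $R_j^+$ contains $t$ for all $j\ne i$. Thus $G_i\|S_i$ contains $t$, and so does $R$. ∎

### B. Reducing the Size of Supervisors

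We use a filtration argument, in the spirit of the small model theorem of [17]. Let the states of $S$ be colored. Let $S'$ come with a map $y\mapsto\hat y$ to the states of $S$, and give $y$ the color of $\hat y$. We say that $S'$ *imitates* $S$ if the following hold.

- **(I1)** The states $y$ and $\hat y$ have the same marking degree. For each event $\sigma$ and each color, they have the same largest degree of a $\sigma$-transition to that color.
- **(I2)** For each color, the largest initial degree of a state of that color is the same in $S'$ and $S$.

**Lemma 4.** *Let $S'$ imitate $S$. If $S$ is admissible, so is $S'$. Suppose that $\varphi$ is a fuzzy simulation from $R$ to $S$, that $\psi$ is one from $H\|S$ to $R$, and that the color of $y$ determines $\varphi(\cdot,y)$ and $\psi((\cdot,y),\cdot)$. Then $R\subseteq S'$ and $H\|S'\subseteq R$.*

*Proof.* Condition (I1) preserves row maxima, and hence admissibility. Put $\varphi'(q,y)=\varphi(q,\hat y)$ and $\psi'((x,y),q)=\psi((x,\hat y),q)$. Written entrywise, (1) refers to a successor or an initial state of the supervisor only through its color and its transition or initial degree. Within one color only the largest such degree matters. So (1) carries over by (I1) and (I2). ∎

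For colored supervisors, the *profile* of a string $w$ is
$$\big(x_0\odot w,\ q_0\odot w,\ \Pi_1(w),\dots,\Pi_k(w)\big).$$
Here $\Pi_i(w)$ is the set of pairs (degree, color) of those states of $S_i$ that have positive degree after $w$.

**Lemma 5.** *Let $S_1,\dots,S_k$ be $D$-valued and use at most $N$ colors. There are $D$-valued $S'_i$ imitating $S_i$ such that every profile of the new tuple is a profile of the old one. Their sizes are bounded by a computable function of $N$, $k$ and the instance.*

The proof is in Appendix A.

## IV. Deadlock-Free and Nonblocking Simulation-Equivalence Control

### A. Decidable Architectures

**Proposition 2.** *If the sets $C_i$ are pairwise disjoint, the deadlock-free problem is decidable.*

*Proof.* Take a $D$-valued deadlock-free solution. Then $R\subseteq G$ and $R\subseteq S_i$, and Proposition 1 gives $G_i\|S_i\subseteq R$. Fix $D$-valued simulations $\varphi_i$ and $\psi_i$ for the last two relations. Color a state $y$ of $S_i$ by $\varphi_i(\cdot,y)$, $\psi_i((\cdot,y),\cdot)$ and its row maximum for each event. The number of colors is computably bounded. Lemmas 5 and 4 give admissible $S_i'$ of bounded size with $R\subseteq S_i'$ and $G_i\|S_i'\subseteq R$.

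In any cut, the closed-loop states reached by $w$ are all the tuples of states reached by $w$ in the factors. Thus the profile of $w$ determines whether one of them is dead. By (I1), the colors record the row maxima correctly in $S_i'$ too. Hence the new closed loop is deadlock-free.

Finally replace $S_1'$ by $R_0^+\|S_1'$. Every state of $R_0^+$ enables every event with degree 1, so admissibility and deadlock-freedom persist. The closed loop is simulated by $R$ by Lemma 3. It simulates $R$ because each factor does. We have obtained a solution of computably bounded size. ∎

**Proposition 3.** *For one supervisor, the nonblocking problem is decidable.*

*Proof.* Let $S$ be a $D$-valued nonblocking solution, with $D$-valued simulations $\varphi$ from $R$ to $S$ and $\psi$ from $G\|S$ to $R$. Let $\mathrm{Acc}(y)$ consist of the pairs $(x,\lambda)$, $\lambda\in D\setminus\{0\}$, such that $(x,y)$ is reachable in $(G\|S)^\lambda$. For these pairs, let $d(x,y,\lambda)$ be the distance from $(x,y)$ to a marked state in that cut. Color $y$ by $\varphi(\cdot,y)$, $\psi((\cdot,y),\cdot)$ and $\mathrm{Acc}(y)$.

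From each color class keep one state of largest initial degree. For each $(x,\lambda)$ in its set $\mathrm{Acc}$, also keep one state of the class that minimizes $d(x,\cdot,\lambda)$. Let $S'$ consist of the kept states, with their old initial and marking degrees. Let $\sigma^{S'}(y,y'')$ be the largest $\sigma^S(y,y')$ with $y'$ of the color of $y''$. Then $S'$ has bounded size and imitates $S$. By Lemma 4 and $R\subseteq G$, it is a solution.

By induction on paths, if $(x,y)$ is reachable in $(G\|S')^\lambda$, then $(x,\lambda)\in\mathrm{Acc}(y)$. Suppose that $d(x,y,\lambda)>0$, and let $(x',y')$ be the next state on a shortest old path to a marked state. The new closed loop can move to $(x',y'')$, where $y''$ is the kept minimizer for $(x',\lambda)$ of the color of $y'$. This decreases $d$. So the new closed loop is nonblocking. ∎

### B. Undecidable Architectures

A *domino system* is a nonempty finite set $T$ with relations $H_\to,H_\uparrow\subseteq T\times T$. A *tiling* is a map $\theta:\mathbb N^2\to T$ such that, for all $x,y$,
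$$(\theta(x,y),\theta(x+1,y))\in H_\to,\qquad(\theta(x,y),\theta(x,y+1))\in H_\uparrow.$$
It is *periodic* if it depends only on $x$ and $y$ modulo some positive integer. We use the following theorem of Gurevich and Koryakov [18]; see also [19, Section 3.1].

**Fact.** *No decidable set of domino systems contains all those with a periodic tiling and none of those without a tiling.*

Let $\Lambda=\{\to,\uparrow\}\times T$ be the set of *labels*, and let $M=\Lambda\times\Lambda$. A word over $M$ is a pair of label words of equal length. A nonempty word is *faulty* if either of the following holds.

1. Its first component ends in $(d,t)(d',t')$ with $(t,t')\notin H_{d'}$.
2. Its two direction words are equal or differ by exchanging two adjacent letters, and its two last tiles differ.

A word is *safe* if it has no faulty prefix. The safe words form an effectively regular, prefix-closed language. Let $\mathcal P$ be a partial deterministic automaton generating them. We may assume that its initial state $p_0$ is never re-entered and that every other state $p$ records the last letter $m(p)$. Put $m(p_0)=0$.

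A tiling assigns a label word to each direction word: walk from the origin, and record each direction together with the tile reached.

**Lemma 6.**
*(a) Any two label words of equal length obtained from one tiling form a safe word.*
*(b) Let $W_1,W_2\subseteq\Lambda^*$ be prefix-closed, each containing a word over every direction word. If all pairs of equal length in $W_1\times W_2$ are safe, then a tiling exists.*

*Proof.* Part (a) holds because exchanging adjacent steps does not change the endpoint of a walk.

For (b), the second fault condition shows that all words of $W_1\cup W_2$ over a direction word $w\ne\epsilon$ end in the same tile $\theta(w)$. It also shows that $\theta(w)$ is invariant under adjacent exchanges, so it depends only on the endpoint of $w$. Take a word of $W_1$ over $wd$. Its prefix over $w$ lies in $W_1$, so the first condition gives $(\theta(w),\theta(wd))\in H_d$. Thus $\theta$ tiles $\mathbb N^2\setminus\{(0,0)\}$, and a shift gives a tiling. ∎

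Now let $k\ge2$, and let the $C_i$ be pairwise incomparable. We construct a crisp instance in which supervisors 1 and 2 must choose labels by refusing events. Simulation cannot see refusals. Liveness, however, forces a joint refusal to produce a positive signal, which simulation does see.

**Events.** The events $\tau$, $\omega$ and $e_m$, for $m\in M\cup\{0\}$, have no actuator. For $i=1,2$, there is an event $a_i$ on some actuator of $C_i$, and a set $Z_i$ of fresh events, one on each actuator of $C_i$. Put $\Sigma_{uc}\equiv0$. There are two variants.

- In *variant A*, which requires $C_1\cap C_2\ne\emptyset$, there is an event $c$ on a common actuator.
- In *variant B* there is no such event, and the phrase "enables $c$" means "is marked."

**Signals.** There are three kinds of *signals*:

- the events $z\in Z_1\cup Z_2$;
- the *escapes* $(m,a_i)$, for $m\in M$ and $i=1,2$;
- the *flags* $(m,c)$, for $m\in M\cup\{0\}$, which we call "flag $m$."

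A state *shows* $z$ if it enables $z$. It shows $(m,b)$ if it has an $e_m$-successor that enables $b$. A product state shows a signal if and only if all its components do.

For a label $\ell$, put
$$M_1(\ell)=\{\ell\}\times\Lambda,\quad M_2(\ell)=\Lambda\times\{\ell\},\quad E_i(\ell)=\{(m,a_i):m\in M_i(\ell)\}.$$
A *test for $i$* consists of $Z_i$ and one escape from each $E_i(\ell)$, $\ell\in\Lambda$.

**Plant.** Each *main state* is specified by its signals and its $\tau$-successors. It enables $\omega$ and its signals $z$. For every $m$ it has one $e_m$-successor, called a *port*. The port enables exactly $\omega$ and those $b$ for which $(m,b)$ is a specified signal. All transitions on events other than $\tau$ and the $e_m$ lead to a marked sink with an $\omega$-loop. No other state is marked, except as variant B prescribes. The plant has three parts.

- *Generator.* The initial state $g_0$ shows flag 0. For each direction $d$, the state $g_d$ shows $Z_1\cup Z_2$ and all $E_1(\ell)\cup E_2(\ell)$ with $\ell$ not of direction $d$. From these three states, $\tau$ leads to $g_\to$ and $g_\uparrow$.
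- *Inspector.* The initial state $h$ has a $\tau$-loop. For each test $B$, it has a $\tau$-transition to a state $h_B$ showing $B$. The state $h$ shows all escapes and all flags in $M$, and nothing else. As the sole exception to the rule above, its ports for $m\in M$ do not enable $\omega$. They enable only $a_1,a_2,c$ and are called *gates*.
- *Recorder.* For $m\in M\cup\{0\}$, the state $s_m$ shows flag $m$, and $s_0$ is initial. From each of them, $\tau$ leads to every $s_m$ with $m\in M$.

**Specification.** Obtain $R$ from $G$ by two changes.

- Replace each $h_B$ by the main states $h_{B\setminus\{\xi\}}$, $\xi\in B$, showing $B\setminus\{\xi\}$.
- Replace $s_0$ by the states of $\mathcal P$ and a state $s_*$, with $p_0$ and $s_*$ initial. A state $p$ shows flag $m(p)$, and $\tau$ leads from it to its successors in $\mathcal P$ and to $s_*$. The state $s_*$ shows nothing, and $\tau$ leads from it to every $s_m$ with $m\in M$.

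No state of $R$ shows a whole test. Also $R\subseteq G$: match $h_{B\setminus\{\xi\}}$ with $h_B$, $p$ with $s_{m(p)}$, and $s_*$ with any recorder state.

**Lemma 7.** *If there is a periodic tiling, the instance has a nonblocking solution. In variant A this solution is also deadlock-free, and its supervisors mark all their states.*

*Proof.* Supervisors other than 1 and 2 are neutral. For $i=1,2$, the *nodes* of $S_i$ are listed below. Coordinates are taken modulo the period. In the second row, $\ell=(d,\theta(x,y))$.

| Node | Initial | Missing signals other than flags | Flags shown | $\tau$-successors |
|---|---|---|---|---|
| start | yes | none | $0$ | $[1,0,\to]$, $[0,1,\uparrow]$ |
| grid node $[x,y,d]$ | no | $E_i(\ell)$ | $M_i(\ell)$ | $[x+1,y,\to]$, $[x,y+1,\uparrow]$ |
| $p\in\mathcal P$ | $p_0$ only | $Z_i$ | $m(p)$ | those in $\mathcal P$, and $s_*$ |
| $s_*$ | yes | $Z_i$ | none | all free nodes |
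| free node $F_\ell$, $\ell\in\Lambda$ | yes | $E_i(\ell)$ | $M$ | all free nodes |
| free node $F_z$, $z\in Z_i$ | yes | $z$ | $M$ | all free nodes |

Each node has one $e_m$-successor for each $m$. Nodes and these successors refuse only what the table requires. All remaining transitions lead to a state with a loop on every event. All states are marked, except as variant B prescribes. Only $a_i$, $c$ and events of $Z_i$ are ever refused, so $S_i$ is admissible. In the simulations below it suffices to compare signals and match $\tau$-transitions, because ports and sinks then match.

*The closed loop simulates $R$.* Since $R\subseteq G$, it suffices to show $R\subseteq S_i$. Match $g_0$ with start, and $g_d$ with the grid nodes of direction $d$. Match $p$ and $s_*$ with themselves, and $h$ and the $s_m$ with a node $F_z$. For a test $B$ for $i$, match $h_{B\setminus\{\xi\}}$ with $F_\xi$ if $\xi\in Z_i$, and with $F_\ell$ if $\xi\in E_i(\ell)$. For a test for the other supervisor, any free node will do.

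*$R$ simulates the closed loop.* On the generator and the inspector, $R$ copies the plant, except at $h_B$. If $B$ is a test for $i$, every node of $S_i$ other than start misses some $\xi\in B$. So $R$ can use $h_{B\setminus\{\xi\}}$.

On the recorder, consider a $\tau$-path with plant states $s_0,s_{m_1},\dots,s_{m_n}$ on which every closed-loop state shows its flag. Each of $S_1,S_2$ began at start or at $p_0$. If one began at $p_0$, it has stayed in $\mathcal P$, so $m_1\cdots m_n$ is safe. Otherwise both follow grid nodes. Grid nodes with labels $\ell,\ell'$ share only flag $(\ell,\ell')$, so the word is safe by Lemma 6(a). Hence $R$ can follow the path in $\mathcal P$. At the first state without its flag, $R$ uses $s_*$, and afterwards it copies the plant.

*Liveness.* Outside the gates, $\omega$ leads to a marked state with an $\omega$-loop. By the table, a node of $S_i$ that misses $(m,a_i)$ shows flag $m$. So at a gate, if neither $a_1$ nor $a_2$ is enabled, then $c$ is. In variant A it leads to the marked sink, and in variant B the state is itself marked. ∎

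**Lemma 8.** *Suppose that the instance has a nonblocking solution or, in variant A, a deadlock-free solution. Then a tiling exists.*

*Proof.* Passing to 1-cuts, we may assume that the supervisors are crisp. Each of them simulates $R$.

*Step 1: for $i\in\{1,2\}$ and $n\ge1$, no state of $S_i$ reached by $\tau^n$ shows a test $B$ for $i$.* Let $t$ be the pattern consisting of a path $\tau^n$ followed by one branch for each signal in $B$, with all levels 1 and all marks 0. The plant contains $t$ and $R$ does not. So some $S_j$ does not contain $t$.

However, $R$, and hence $S_j$, contains $t$ with any one leaf deleted. If supervisor $j$ did not control the event of that leaf, admissibility would extend the embedding to $t$. Thus $j$ controls all of $Z_i$. This gives $C_i\subseteq C_j$, so $j=i$.

*Step 2: label words.* Say that a state of $S_i$ *carries* $\ell$ if it shows no escape in $E_i(\ell)$. Let $W_i$ consist of the words $\ell_1\cdots\ell_n$ for which $S_i$ has a $\tau$-path $y^0,\dots,y^n$ such that $y^0$ is initial and shows flag 0, and $y^j$ carries $\ell_j$ for $j\ge1$. This set is prefix-closed.

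Given directions $d_1\cdots d_n$, take a path of $S_i$ matching $g_0,g_{d_1},\dots,g_{d_n}$. Its state $y^j$, $j\ge1$, shows $Z_i$. By Step 1 it carries some label, since otherwise it would show a test. It shows all escapes of the labels not of direction $d_j$, so the carried label has direction $d_j$. Thus $W_i$ has a word over every direction word.

*Step 3: safety.* Take $\ell_1\cdots\ell_n\in W_1$ and $\ell'_1\cdots\ell'_n\in W_2$, $n\ge1$, with their paths, and put $m_j=(\ell_j,\ell'_j)$. In every other supervisor, choose a $\tau$-path of length $n$ from an initial state showing flag 0. The generator guarantees one.

For $j\ge1$, the $j$-th states of these paths form a reachable closed-loop state together with $h$. Take any $e_{m_j}$-successor of it. Its plant component is a gate, $S_1$ refuses $a_1$, and $S_2$ refuses $a_2$. By the liveness assumption, it enables $c$. Therefore the $j$-th state of every supervisor shows flag $m_j$.

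Now combine the same paths with $s_0,s_{m_1},\dots,s_{m_n}$. The resulting closed-loop path shows the flags $0,m_1,\dots,m_n$, so $R$ has an initial $\tau$-path showing them too. This path starts at $g_0$ or $p_0$. The states $g_\to$, $g_\uparrow$ and $s_*$ show no flags, so the path lies in $\mathcal P$. Hence $m_1\cdots m_n$ is safe, and Lemma 6(b) applies. ∎

### C. The Decidability Boundary

**Theorem 1.** *Fix an architecture, and consider the distinct inclusion-maximal sets among $C_1,\dots,C_k$.*

1. *The deadlock-free problem is decidable if and only if these sets are pairwise disjoint.*
2. *The nonblocking problem is decidable if and only if there is only one such set.*

*Undecidability holds already for crisp instances. If two maximal sets intersect, both problems remain undecidable when supervisors must mark all their states.*

*Proof.* By Lemma 1, keep one supervisor for each maximal set. Propositions 2 and 3 give decidability. If two maximal sets intersect, number them 1 and 2 and use variant A. For the nonblocking problem with any two maximal sets, use variant B. By Lemmas 7 and 8, a decision procedure would separate the domino systems with a periodic tiling from those without a tiling, contrary to the Fact. ∎

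**Remark 1.** Without liveness, supervisors with $|Q|+1$ states suffice for every architecture, by Proposition 1. In the undecidable cases of Theorem 1, no computable function bounds the size of the smallest solution.

## V. Control for Other Behavioral Equivalences

One might try to obtain liveness by choosing an equivalence that sees deadlocks. We recall the standard candidates for crisp automata [5]. Write $L(x)$ for the set of strings generated from a state $x$.

*Trace equivalence* requires the same generated and marked strings. The following equivalences also require agreement on the indicated data.

- *Completed traces:* the strings leading to a dead state.
- *Failures:* the pairs $(w,N)$ such that $w$ leads to a state refusing all of $N\subseteq\Sigma$.
- *Readiness:* the pairs $(w,V)$ such that $w$ leads to a state with ready set $V$.
- *Possible futures:* the pairs $(w,L(x))$ such that $w$ leads to $x$.
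- *Failure traces*, or refusal traces: the sequences $N_0\sigma_1N_1\cdots\sigma_nN_n$ such that the $j$-th state of some initial path labeled $\sigma_1\cdots\sigma_n$ refuses $N_j$, for all $j$.

A simulation is *completed* if it relates dead states only to dead states. It is *ready* if related states have equal ready sets, and *2-nested* if related states simulate each other. The corresponding equivalences require such a simulation in each direction. By [5],
$$\text{2-nested simulation}\Rightarrow\text{ready simulation}\Rightarrow\text{possible worlds}\Rightarrow\text{ready traces}\Rightarrow\text{failure traces}.$$

Two FDESs are equivalent in one of these senses if their $\lambda$-cuts are, for every $\lambda$. The *control problem* for an equivalence asks for admissible supervisors whose closed loop is equivalent to $R$.

**Theorem 2.** *For every architecture, the control problem is decidable for trace, completed-trace, failures, readiness and possible-futures equivalence.*

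*Proof.* The rounding in Lemma 1 still applies. Let $n=2^{|Q|}+1$, and write $L_n(x)$ for the strings of $L(x)$ of length at most $n$. Given $D$-valued supervisors that solve the problem, color each state by its marking degree and by its set $L_n$ in each cut. Apply Lemma 5. By (I1) and induction on string length, every new state has the sets $L_n$ recorded in its color.

Fix a cut and a string $w$. Choose $v$ whose old profile is the new profile of $w$. Then $w$ and $v$ lead to the same states of $R$. The language of a product state is the intersection of the languages of its components. So the new closed loop after $w$ and the old one after $v$ have the same set of pairs (marking, $L_n$). This proves that the first four equivalences are preserved.

For possible futures we use a bounded-depth argument of the kind found in [20]. Each reachable state $x$ of the new closed loop has $L_n(x)=L_n(q)$ for some $q\in Q$. Put $K(x)=L(q)$. Unions of the languages $L(q)$ are the languages of states in a deterministic automaton with $2^{|Q|}$ states. Two such unions that agree up to length $n-1$ are therefore equal. It follows that $K(x)$ is well defined and that
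$$\{u:\sigma u\in K(x)\}=\bigcup_{x\xrightarrow{\sigma}x'}K(x').$$
Induction on string length gives $L(x)=K(x)$. Hence the new closed loop has the same possible futures after $w$ as $R$.

In every case, supervisors of computably bounded size suffice. These equivalences are decidable between finite automata, which completes the proof. ∎

**Theorem 3.** *Let $k=2$, and let $C_1$ and $C_2$ be incomparable. Already for crisp instances, the control problem is undecidable:*

1. *for every equivalence that is implied by 2-nested simulation equivalence and implies failure-trace equivalence;*
2. *for completed simulation equivalence, if $C_1\cap C_2\ne\emptyset$.*

*Proof.* Part 1 is proved in Appendix B. For part 2, the specification $R$ of variant A has no dead state. So a crisp automaton is completed-simulation equivalent to $R$ if and only if it is simulation equivalent to $R$ and deadlock-free. Pass to 1-cuts and apply Lemmas 7 and 8 and the Fact. ∎

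## VI. Conclusion

For fully observing supervisors, we have determined the architectures for which simulation-equivalence control of max-min FDESs remains decidable under a liveness requirement. Deadlock-freedom allows several supervisors with disjoint maximal actuator sets. Nonblocking control with marking supervisors is decidable only when one supervisor can act alone. Among simulation, completed simulation, ready simulation and 2-nested simulation, only the equivalence chosen in [7] gives a decidable problem for every architecture.

We have not treated bisimulation or partial observation, and our size bounds are not optimized. The nonblocking problem for disjoint actuator sets remains open when supervisors must mark all their states.

## Appendix A: Proof of Lemma 5

Refine each color by adding the data listed in (I1). The number of refined colors is computably bounded, and so is the number of refined profiles. For each refined profile $\nu$ that occurs, fix a string $w_\nu$ with that profile. For the profile $\nu_0$ of $\epsilon$, take $w_{\nu_0}=\epsilon$. Let $\nu\sigma$ be the refined profile of $w_\nu\sigma$.

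Let $Y_i(w,\lambda,\kappa)$ be the set of states of $S_i$ that have refined color $\kappa$ and degree $\lambda>0$ after $w$. The states of $S_i'$ are the triples $y=(\nu,\lambda,\kappa)$ with $Y_i(w_\nu,\lambda,\kappa)\ne\emptyset$. Let $\hat y$ be any member of that set, and give $y$ its marking degree. The initial degree of $y$ is $\lambda$ if $\nu=\nu_0$, and 0 otherwise. The only transitions are
$$\sigma^{S_i'}\big((\nu,\lambda,\kappa),(\nu\sigma,\lambda',\kappa')\big)=\max\{\sigma^{S_i}(s,s'):s\in Y_i(w_\nu,\lambda,\kappa),\ s'\in Y_i(w_\nu\sigma,\lambda',\kappa')\}.$$

If $s$ has positive degree after $w_\nu$ and $\sigma^{S_i}(s,s')>0$, then $s'$ has positive degree after $w_\nu\sigma$. Moreover, all members of $Y_i(w_\nu,\lambda,\kappa)$ share the data in (I1). This proves (I1), and (I2) is immediate.

For a string $w$, let $\nu=\nu_0w$. We claim that after $w$ the state $(\nu,\lambda,\kappa)$ has degree $\lambda$, and that states with another first component have degree 0. This holds for $\epsilon$. If it holds for $w$, the degree of $(\nu\sigma,\lambda',\kappa')$ after $w\sigma$ is
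$$\max_{s'\in Y_i(w_\nu\sigma,\lambda',\kappa')}\ \max_s\ \min\{(y_0\odot w_\nu)(s),\sigma^{S_i}(s,s')\}=\lambda',$$
where $y_0$ is the initial vector of $S_i$. By the same induction, $x_0\odot w$ and $q_0\odot w$ are the vectors recorded in $\nu$. Hence the new profile of $w$ is the old profile of $w_\nu$. ∎

## Appendix B: Proof of Theorem 3, Part 1

**Construction.** The events $\tau$ and $o_\delta$, for $\delta\in\{\to,\uparrow\}^2$, have no actuator. The events of
$$\Gamma_i=\{\gamma^i_\ell:\ell\in\Lambda\}\cup\{z_i,z_i'\}$$
lie on an actuator of $C_i\setminus C_{3-i}$. Put $\Sigma_{uc}\equiv0$ and $\Gamma=\Gamma_1\cup\Gamma_2$.

A set of events is *quiet* if it avoids $\Gamma$, and a state is quiet if its ready set is. A set is *robust* if it contains two events of the same $\Gamma_i$. For $m=(\ell,\ell')$, let $V_m=\{\gamma^1_\ell,\gamma^2_{\ell'}\}$, and let $\delta(m)$ be its pair of directions.

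All states constructed below are marked. Both $G$ and $R$ have a state $\langle V\rangle$ for each $V\subseteq\Sigma$. Every event of $V$ leads from it to every $\langle V'\rangle$.

The specification also has an initial state $\rho_0$ with ready set $\{\tau\}$, and states $\rho_\delta$ with ready sets $\{\tau,o_\delta\}$. From each of these, $\tau$ leads to every $\rho_\delta$. Every enabled event also leads to every $\langle V\rangle$ with $V$ not quiet.

The plant also has the states of $\mathcal P$. Its initial state $p_0$ has ready set $\{\tau\}$, and any other $p$ has ready set $\{\tau,o_{\delta(m(p))}\}\cup V_{m(p)}$. For each $m\in M$, the event $\tau$ leads from $p$ to its $m$-successor in $\mathcal P$ if there is one, and to $\langle V_m\rangle$ otherwise. Every event enabled at $p$ also leads to every $\langle U\rangle$ with $U$ robust.

**A periodic tiling gives 2-nested simulation equivalence.** Let $S_i$ have the initial node start and the grid nodes of Lemma 7, with the same $\tau$-transitions. Start refuses nothing, and a grid node with label $\ell$ refuses only $\gamma^i_\ell$. Add three *idle* nodes, which refuse only $z_i$, only $z'_i$, and nothing, respectively. From every node, every enabled event leads to all three idle nodes.

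Call an initial $\tau$-path *quiet* if all its states after the first are quiet. Each supervisor refuses at most one event at a time, so a closed-loop state with a robust plant component is never quiet. By induction, on a quiet path the supervisors follow grid nodes whose labels are the letters chosen by the plant. By Lemma 6(a), the plant stays in $\mathcal P$. So the endpoint of a quiet path has the ready set of $\rho_0$ or of some $\rho_\delta$.

Relate each such endpoint to that state of $R$. Relate every closed-loop state with ready set $V$ to $\langle V\rangle$. Each successor of an endpoint either extends the quiet path or is not quiet. So this is a ready simulation from the closed loop to $R$.

In the other direction, relate $\rho_0$ and the $\rho_\delta$ to the endpoints with the same ready set. Relate $\langle V\rangle$ to every closed-loop state with ready set $V$ and a plant component of the form $\langle U\rangle$. Moves of $R$ are matched as follows.

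- For a move to $\rho_\delta$, the supervisors step in the directions $\delta$, and the plant reads their labels.
- For a move to $\langle V\rangle$ that starts at some $\langle V'\rangle$ or has $V$ robust, the plant moves to $\langle V\rangle$. The supervisors move to the idle nodes that refuse nothing.
- In the remaining case, $V\cap\Gamma_i$ is a singleton for some $i$. Choose $z\in\{z_i,z'_i\}\setminus V$. The plant moves to the robust state $\langle V\cup\{z\}\rangle$, supervisor $i$ refuses $z$, and the other refuses nothing.

This is again a ready simulation. Finally, from every state of either automaton, each enabled event can lead to a marked state with loops on all events. So states with equal ready sets simulate each other, and both ready simulations are 2-nested.

**Failure-trace equivalence gives a tiling.** Pass to 1-cuts. In $R$, quiet paths stay among $\rho_0$ and the $\rho_\delta$, so they never end in a dead state. This property is expressed by failure traces, and hence holds in the closed loop.

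It follows that on a quiet closed-loop path the plant stays in $\mathcal P$. Indeed, suppose it first left to $\langle U\rangle$. Then $\langle U\cap\Gamma\rangle$ is also a $\tau$-successor of the preceding plant state. With the same supervisor states, it gives a dead state.

Let $W_i$ consist of the words $\ell_1\cdots\ell_n$ for which $S_i$ has an initial $\tau$-path whose state after $j$ steps refuses $\gamma^i_{\ell_j}$, for $1\le j\le n$. These sets are prefix-closed. Given words of equal length in $W_1$ and $W_2$, run their paths together and let the plant read the pairs of labels. The resulting path is quiet, so the plant stays in $\mathcal P$. Hence the pair is safe.

Given directions $d_1\cdots d_n$, put $\delta_j=(d_j,d_j)$. The specification has an initial $\tau$-path whose state after $j$ steps refuses everything except $\tau$ and $o_{\delta_j}$. The closed loop has such a path too. It is quiet, so its plant states $p_j$ lie in $\mathcal P$. No supervisor can refuse an event $o_\delta$, so $\delta(m(p_j))=\delta_j$. Only $S_i$ can refuse events of $\Gamma_i$, so the two components of $m(p_1)\cdots m(p_n)$ lie in $W_1$ and $W_2$. Lemma 6(b) gives a tiling, and the Fact completes the proof. ∎

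## References

[1] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, 1987.

[2] F. Lin and H. Ying, "Modeling and control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, 2002.

[3] D. Qiu, "Supervisory control of fuzzy discrete event systems: A formal approach," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, 2005.

[4] Y. Cao and M. Ying, "Supervisory control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, 2005.

[5] R. J. van Glabbeek, "The linear time–branching time spectrum I," in *Handbook of Process Algebra*, Elsevier, 2001.

[6] C. Zhou and R. Kumar, "Control of nondeterministic discrete event systems for simulation equivalence," *IEEE Trans. Autom. Sci. Eng.*, vol. 4, 2007.

[7] W. Deng and D. Qiu, "Supervisory control of fuzzy discrete event systems for simulation equivalence," arXiv:1610.02465.

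[8] J. Li and S. Takai, "Maximally permissive supervisors for nonblocking similarity control of nondeterministic discrete-event systems," *IEEE Trans. Autom. Control*, 2023.

[9] Y. Wang, Z. Zhu, R. van Glabbeek, J. Zhang, and Y. Li, "The similarity control problem with required events," arXiv:2602.09360.

[10] Y. Sun, H. Lin, and B. M. Chen, "Decentralized supervisory control of discrete event systems for bisimulation equivalence," arXiv:1112.3555.

[11] S. Tripakis, "Undecidable problems of decentralized observation and control on regular languages," *Inf. Process. Lett.*, vol. 90, 2004.

[12] J. G. Thistle, "Undecidability in decentralized supervision," *Syst. Control Lett.*, vol. 54, 2005.

[13] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126.

[14] A. Arnold and I. Walukiewicz, "Nondeterministic controllers of nondeterministic processes," in *Logic and Automata: History and Perspectives*, Amsterdam Univ. Press, 2008.

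[15] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," in *Proc. FOCS*, 1990.

[16] M. Hennessy and R. Milner, "Algebraic laws for nondeterminism and concurrency," *J. ACM*, vol. 32, 1985.

[17] C. Zhou, R. Kumar, and S. Jiang, "Control of nondeterministic discrete-event systems for bisimulation equivalence," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[18] Yu. Sh. Gurevich and I. O. Koryakov, "Remarks on Berger's paper on the domino problem," *Siberian Math. J.*, vol. 13, 1972.

[19] E. Börger, E. Grädel, and Y. Gurevich, *The Classical Decision Problem*, Springer, 1997.

[20] P. Jančar, A. Kučera, and R. Mayr, "Deciding bisimulation-like equivalences with finite-state processes," *Theor. Comput. Sci.*, vol. 258, 2001.
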